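\documentclass[conference,twocolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\TD}{T_{\mathrm{D}}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\XS}{X^{\mathrm{S}}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{A Short Derivation of the Average Age of Information for Multicast Transmission with Hard Deadlines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a server that multicasts status updates to $N$ devices and starts a new update as soon as $K$ devices have received the current one or a fixed deadline expires. The service times are independent and shifted exponential, with a common rate $\lambda_s$ and a common shift $c>0$ smaller than the deadline. Li, Zhou, and Chen obtained the average age of information (AoI) of this system in closed form by conditioning on four reception outcomes and computing two moments of a random sum. We give a short proof that needs neither step. It shows that the average AoI equals $1/\lambda_s+c/p+\E[X^2]/(2\E[X])$, where $X$ is the time spent on one update and $p$ is the probability that a given device receives it. One identity for order statistics then gives every term in closed form. For the same model, we also prove that exactly one deadline minimizes the average AoI, and that it does strictly better than having no deadline.
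\end{abstract}

\section{Introduction}
Monitoring and control applications in the Internet of Things (IoT) rely on devices holding recent information. The usual measure of this is the \textit{age of information} (AoI), the time that has passed since the newest update held by a device was generated \cite{real}. Its time average is commonly found by cutting the area under the age curve into one polygon per delivered update.

For unicast transmission, general formulas are available. The authors in \cite{inoue} expressed the stationary distribution of the AoI through those of the delay and the peak AoI. For a server at which each arrival preempts the update in service, the authors in \cite[Thm.~6]{soysal} wrote the average AoI as the mean age of the arrival process plus two further terms. The authors in \cite{kesidis} split the AoI into the time since the last arrival and a remainder, and used Palm calculus to obtain a corresponding decomposition in distribution. Both studies work with the cycles between successful updates. Their explicit formulas assume that the service times are independent of the arrival process.

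This independence fails in multicast transmission with feedback, where the receptions themselves trigger the next update. The authors in \cite{status} found the average AoI when the server waits for the earliest $K$ of $N$ devices, and prioritized and multihop versions were treated in \cite{priority,multihop}. Li, Zhou, and Chen \cite{li} added a hard deadline, and their main result is a closed-form expression of the average AoI. Their proof distinguishes four outcomes, according to whether a given device receives the update and whether the deadline expires. It computes conditional distributions and moments for these outcomes, then two moments of a geometric sum of failed transmissions, and finally the mean service time of a delivered update. The extended version \cite{liext}, which also covers random deadlines and the peak AoI, takes the same route. We know of no other derivation.

In this paper, we cut the area under the age curve once per \emph{transmitted} update, whether or not it is delivered. This cut was used in \cite[Eq.~(6)]{status} for $K=N$ without a deadline, where no update is lost. Our observation is that it still works when updates are lost, and that success and failure are then described by the same formula. Our contributions are the following.

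\begin{itemize}
\item We reduce the average AoI to four unconditional expectations that concern a single update. The reduction has the same form as the unicast results of \cite{soysal,kesidis}, but its proof does not need their independence assumption.

\item For independent and identically distributed (i.i.d.) shifted exponential service times, we evaluate these expectations from one identity. This proves the main result of \cite{li} for all $1\le K\le N$ and every deadline above the shift, in a shorter form without alternating binomial sums.

\item For the same model, with a positive shift, we prove that the average AoI first strictly decreases and then strictly increases with the deadline. This behavior was observed numerically in \cite{li}.
\end{itemize}

Section~\ref{model} sets up the model and proves the reduction. Section~\ref{analysis}, with Appendices A and B, completes the proof of the closed form. Section~\ref{discuss} compares it with the expression in \cite{li} and treats the optimal deadline, and Section~\ref{con} concludes.

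\section{System Model}\label{model}
We use the model of \cite{li}. A server sends updates $j=1,2,\ldots$ to $N$ devices, and update $j$ needs time $T_{n,j}$ to reach device $n$. These service times are i.i.d.\ with distribution function
\[
F(t)=1-e^{-\lambda_s(t-c)},\qquad t\ge c,
\]
where $\lambda_s,c>0$. Acknowledgements are instantaneous. Fix $K\in\{1,\ldots,N\}$ and a deadline $\TD\in(c,\infty]$; if $\TD\le c$, then almost surely nothing is delivered. Update $j$ is generated at time $t_j$, where $t_1=0$, and is replaced by update $j+1$ after the time
\[
X_j=t_{j+1}-t_j=\min\{\TD,\,T_{(K),j}\}.
\]
Here $T_{(h),j}$ is the $h$-th smallest of $T_{1,j},\ldots,T_{N,j}$.

Fix a device $n$. Its AoI is $\Delta_n(t)=t-u_n(t)$, where $u_n(t)$ is the generation time of the newest update it has received at or before time $t$. The initial AoI is any finite value. We seek the almost sure limit
\[
\bar\Delta_n=\lim_{\mathcal{T}\to\infty}\frac{1}{\mathcal{T}}\int_0^{\mathcal{T}}\Delta_n(t)\dd t .
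\]
Define
\[
I_j=\mathbf{1}\{T_{n,j}\le X_j\},\qquad L_j=\min\{T_{n,j},X_j\}.
\]
Thus $I_j$ indicates that device $n$ receives update $j$, and $L_j$ is the time it spends waiting for that update. The triples $(X_j,I_j,L_j)$ are i.i.d., and we drop the index $j$ for a generic update. All their moments are finite, since $c\le L\le X\le T_1+\cdots+T_N$. The reception probability $p=\E[I]$ is positive because $\TD>c$.

Let $a_j=\Delta_n(t_j)$. For $0\le s<X_j$, the AoI at time $t_j+s$ is $a_j+s$ if $s<L_j$, and $s$ otherwise. Hence the area $A_j$ under the age curve on $[t_j,t_{j+1})$, and the AoI at $t_{j+1}$, are
\begin{equation}\label{area}
A_j=\tfrac12X_j^2+a_jL_j,\qquad a_{j+1}=X_j+(1-I_j)a_j .
\end{equation}

The initial AoI is forgotten at the first reception, so we may choose it freely without changing $\bar\Delta_n$. We extend the i.i.d.\ service times to all $j\in\mathbb{Z}$ and take the usual stationary solution of the linear recursion in \eqref{area} (cf.~\cite{brandt}),
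\[
a_j=\sum_{i<j}X_i\prod_{i<k<j}(1-I_k).
\]
The factors in each term belong to different updates and are therefore independent. This gives
\[
\E[a_j]=\E[X]\sum_{\ell\ge0}(1-p)^\ell=\frac{\E[X]}{p}.
\]
As $a_j$ involves only updates before $j$, it is independent of $L_j$. Thus $\E[A_j]=\frac12\E[X^2]+\E[X]\E[L]/p$.

By the ergodic theorem \cite[Ch.~6]{durrett}, the averages of an integrable function over the successive shifts of an i.i.d.\ sequence converge almost surely to its mean. So $S_J=A_1+\cdots+A_J$ satisfies $S_J/J\to\E[A_1]$, and likewise $t_J/J\to\E[X]$. For $t_J\le\mathcal{T}<t_{J+1}$, the average of $\Delta_n$ over $[0,\mathcal{T}]$ lies between $S_{J-1}/t_{J+1}$ and $S_J/t_J$. Therefore $\bar\Delta_n$ exists almost surely, and
\begin{equation}\label{reduction}
\bar\Delta_n=\frac{\E[A_1]}{\E[X]}=\frac{\E[L]}{p}+\frac{\E[X^2]}{2\E[X]} .
\end{equation}

\section{Analysis of Average AoI}\label{analysis}
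It remains to find $p$, $\E[L]$, $\E[X]$, and $\E[X^2]$. For one update, let $R(t)$ be the number of service times that are at most $t$. For $t>c$, it is binomial with parameters $N$ and $F(t)$. For $1\le h\le N$, put $\mu_h=(N-h+1)\lambda_s$ and
\begin{equation}\label{Z}
\begin{split}
\Z_h&=\Prb(T_{(h)}>\TD)\\
&=\sum_{i=0}^{h-1}\binom Ni F(\TD)^i\big(1-F(\TD)\big)^{N-i}.
\end{split}
\end{equation}
When $\TD=\infty$, both $\Z_h$ and $\TD\Z_h$ are read as zero.

The density of $T_{(h)}$ is $f_h=h\binom Nh F^{h-1}(1-F)^{N-h}F'$ \cite{order}. Since $F'=\lambda_s(1-F)$ and $h\binom Nh=(N-h+1)\binom N{h-1}$, we have
\begin{equation}\label{key}
f_h(t)=\mu_h\,\Prb\big(R(t)=h-1\big),\qquad t>c .
\end{equation}
This is the familiar fact that, once $h-1$ exponential services have ended, the next one ends at rate $\mu_h$.

\subsection{Reception Probability and First Moment of $L$}
\begin{prop}\label{propL}
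The reception probability and the mean waiting time per update are
\begin{equation}\label{pL}
p=\frac1N\sum_{h=1}^K(1-\Z_h),\qquad \E[L]=c+\frac{p}{\lambda_s}.
\end{equation}
\end{prop}
\begin{proof}
The proof is given in Appendix A.
\end{proof}

\subsection{First and Second Moments of $X$}
\begin{prop}\label{propX}
Let
\begin{equation}\label{m}
m_k=c+\sum_{h=1}^k\frac{1-\Z_h}{\mu_h},\qquad 1\le k\le N .
\end{equation}
Then $\E[X]=m_K$ and
\begin{equation}\label{X2}
\E[X^2]=c^2+2\sum_{h=1}^K\frac{m_h-\TD\Z_h}{\mu_h}.
\end{equation}
\end{prop}
\begin{proof}
The proof is given in Appendix B.
\end{proof}

\subsection{Average AoI}
Inserting the two propositions into \eqref{reduction} proves the main result.

\begin{theorem}\label{main}
In the model of Section~\ref{model}, with $1\le K\le N$ and $c<\TD\le\infty$, the average AoI of every device is almost surely
\begin{align}
\bar\Delta_n&=\frac1{\lambda_s}+\frac cp+\frac{\E[X^2]}{2\E[X]}\label{short}\\
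&=\frac1{\lambda_s}+\frac{Nc}{\sum_{h=1}^K(1-\Z_h)}\nonumber\\
&\qquad+\frac1{m_K}\left(\frac{c^2}{2}+\sum_{h=1}^K\frac{m_h-\TD\Z_h}{\mu_h}\right),\label{closed}
\end{align}
where $\mu_h=(N-h+1)\lambda_s$, and $\Z_h$ and $m_h$ are given by \eqref{Z} and \eqref{m}.
\end{theorem}

Broadcast ($K=N$) and unicast ($N=K=1$) are included. For $\TD=\infty$, we have $p=K/N$ and $X=T_{(K)}$, and we recover the shifted exponential case of \cite[Thm.~2]{status}.

\section{Performance Evaluation and Discussions}\label{discuss}
Nothing in this section is needed for Theorem~\ref{main}. We first note that \eqref{closed} equals the longer expression of \cite{li}, once two misprints in the latter are corrected. Appendix C checks this term by term.

Formula \eqref{short} also explains the effect of the deadline. The first term does not depend on it. A short deadline makes the last term small, but the shift $c$ is paid on each of the $1/p$ attempts that a delivery takes on average. These two effects balance at exactly one point.

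\begin{prop}\label{propD}
Fix $1\le K\le N$ and $\lambda_s,c>0$. There is a deadline $\TD^*\in(c,\infty)$ such that $\bar\Delta_n$ is strictly decreasing in $\TD$ on $(c,\TD^*]$ and strictly increasing on $[\TD^*,\infty)$. Every finite $\TD\ge\TD^*$ gives a strictly smaller average AoI than $\TD=\infty$.
\end{prop}
\begin{proof}
The proof is given in Appendix D.
\end{proof}

For example, take $N=10$, $K=7$, $c=0.1$, and $\lambda_s=1/3$. Then \eqref{closed} has its minimum of about $3.88$ at $\TD^*\approx0.87$, and equals about $5.09$ without a deadline. This is consistent with the best deadline of $0.9$ reported for these parameters in \cite{li}.

\section{Conclusions}\label{con}
We gave a short proof of the closed-form average AoI of multicast transmission with a fixed deadline and i.i.d.\ shifted exponential service times. Accounting for the area once per transmitted update removes the case distinctions, the conditional distributions, and the variance of the time between deliveries. The resulting three-term formula also shows that, for a positive shift, the optimal deadline is finite and unique.

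\section*{Appendix}
\subsection{Proof of Proposition \ref{propL}}
Ties have probability zero, so the number of devices that receive an update is $\sum_{h=1}^K\mathbf{1}\{T_{(h)}\le\TD\}$. By symmetry its mean is $Np$, which gives the formula for $p$.

For $c<t<\TD$, we have $L>t$ exactly when $R(t)<K$ and device $n$ is one of the $N-R(t)$ devices still waiting. By symmetry and \eqref{key},
\[
\begin{split}
\Prb(L>t)&=\sum_{h=1}^K\frac{N-h+1}{N}\,\Prb\big(R(t)=h-1\big)\\
&=\frac1{N\lambda_s}\sum_{h=1}^Kf_h(t).
\end{split}
\]
Since $c\le L\le\TD$ and $\int_c^{\TD}f_h(t)\dd t=1-\Z_h$, integration over $(c,\TD)$ gives $\E[L]-c=p/\lambda_s$.

\subsection{Proof of Proposition \ref{propX}}
For $t>c$, identity \eqref{key} gives
\begin{equation}\label{tail}
\Prb(T_{(k)}>t)=\Prb\big(R(t)<k\big)=\sum_{h=1}^k\frac{f_h(t)}{\mu_h}.
\end{equation}
Integration over $(c,\TD)$ shows that $\E[\min\{\TD,T_{(k)}\}]=m_k$ for every $k$. In particular, $\E[X]=m_K$, and
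\[
\int_c^{\TD}tf_h(t)\dd t=m_h-\TD\Z_h
\]
for every $h$. Inserting \eqref{tail} into $\E[X^2]=c^2+\int_c^{\TD}2t\,\Prb(T_{(K)}>t)\dd t$ now gives \eqref{X2}.

\subsection{Agreement with the Expression of Li, Zhou, and Chen}
Let $\TD<\infty$. The result of \cite{li} is its Eq.~(6), which can be written as
\begin{equation}\label{theirs}
\E[\hat T]+\frac{\E[W^2]+2\E[\XS]\E[W]+\E[(\XS)^2]}{2\big(\E[W]+\E[\XS]\big)},
\end{equation}
together with explicit values of the terms. Here $\hat T$ and $\XS$ are distributed as $T_n$ and $X$ given $I=1$, and $W$ is the total length of the failed transmissions between two successful ones. Put $\phi_k=\E[X^k(1-I)]$. These definitions and \cite[Eqs.~(16), (17)]{li} read
\begin{align*}
\E[\hat T]&=\frac{\E[L]-\phi_1}{p}, & \E[(\XS)^k]&=\frac{\E[X^k]-\phi_k}{p},\\
\E[W]&=\frac{\phi_1}{p}, & \E[W^2]&=\frac{\phi_2}{p}+\frac{2\phi_1^2}{p^2}.
\end{align*}
The fraction in \eqref{theirs} thus equals $\E[X^2]/(2\E[X])+\phi_1/p$. So $\phi_1$ and $\phi_2$ cancel, and \eqref{theirs} equals \eqref{reduction}.

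For the explicit values, put $G_{h,k}=\int_c^{\TD}t^kf_h(t)\dd t$. The rank of $T_n$ is uniform and independent of the order statistics, so
\begin{align*}
\E[\hat T]&=\frac1{Np}\sum_{h=1}^KG_{h,1},\\
\E[X^kI]&=\frac KN G_{K,k}+\Big(p-\frac KN(1-\Z_K)\Big)\TD^k,\\
\phi_k&=\frac{N-K}{N}G_{K,k}+\frac{(N-K)\Z_K+\sum_{h=1}^K\Z_h}{N}\TD^k .
\end{align*}
As in \cite{li}, write $B_{h,i}=h\binom Nh\binom{h-1}i(-1)^i$, $U=U_{h,i}=N-h+1+i$, and $V_{h,i}=e^{-\lambda_sU(\TD-c)}$. The binomial theorem gives $f_h(t)=\lambda_s\sum_{i=0}^{h-1}B_{h,i}e^{-\lambda_sU(t-c)}$. Hence $\Z_h=\sum_{i=0}^{h-1}B_{h,i}V_{h,i}/U$ and
\[
G_{h,k}=\sum_{i=0}^{h-1}B_{h,i}\frac{P_k(\lambda_sUc)-P_k(\lambda_sU\TD)V_{h,i}}{\lambda_s^kU^{k+1}},
\]
where $P_1(x)=1+x$ and $P_2(x)=(1+x)^2+1$. Since $\sum_{h=1}^N\Z_h=Ne^{-\lambda_s(\TD-c)}$, the denominator in \cite[Eq.~(12)]{li} is $N(1-p)$.

These are the values in \cite[Eqs.~(8)--(15), (19)]{li}, apart from two misprints there. In the numerator of its Eq.~(12), the factor $N$ before the sum should be deleted; with it, that probability would equal $N$ when $K=N$. This factor no longer appears in \cite{liext}. In its Eq.~(19), $e^{-\lambda_sU_{h,j}\TD}$ should be $V_{h,j}$.

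\subsection{Proof of Proposition \ref{propD}}
Regard $p$, $m=\E[X]$, $v=\E[X^2]$, and $\Z=\Z_K>0$ as functions of $\tau=\TD\in(c,\infty)$. The tail integrals in Appendix B give $m'=\Z$ and $v'=2\tau\Z$. By \eqref{key} and \eqref{pL}, $p'=\lambda_s\Z r$, where
\[
r=\E\big[1-R(\tau)/N\,\big|\,R(\tau)<K\big]\in[1/N,1].
\]
Differentiating \eqref{short}, we get
\begin{equation}\label{deriv}
\frac{\mathrm{d}\bar\Delta_n}{\mathrm{d}\tau}=\Z\left[g-\frac{c\lambda_sr}{p^2}\right],\qquad g=\frac{2\tau m-v}{2m^2}.
\end{equation}
As $X=\tau$ with probability $\Z$, we have $v\ge\tau^2\Z$. Therefore
\[
g'=\frac{m^2-2\tau\Z m+\Z v}{m^3}\ge\frac{(m-\tau\Z)^2}{m^3}\ge0 .
\]
Given $R(\tau)<K$, the probability that $R(\tau)=i$ is proportional to $\binom Ni e^{\theta i}$ for $0\le i<K$, where $\theta=\log\frac{F(\tau)}{1-F(\tau)}$ increases with $\tau$. The derivative in $\theta$ of the mean of this distribution is its variance, so $r$ is nonincreasing. Since $p$ is strictly increasing and $c>0$, the bracket in \eqref{deriv} is strictly increasing. It is also continuous.

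As $\tau\downarrow c$, we have $p\to0$ and $g\to1/2$, so the bracket tends to $-\infty$. As $\tau\to\infty$, the quantities $p$, $m$, and $v$ converge to their finite positive values for $\TD=\infty$, so the bracket tends to $+\infty$. It thus changes sign exactly once, at a point $\TD^*$. The same convergence shows that, on $[\TD^*,\infty)$, the average AoI increases strictly toward its value for $\TD=\infty$. This proves the last claim.

\end{document}
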